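\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\intY}{\operatorname{int}\mathcal Y}

\title{Exponential convergence of the martingale Sinkhorn algorithm without compactness: a sharp tail threshold}
\author{Claude}
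\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Sinkhorn algorithm for entropy martingale optimal transport when both marginals may be unbounded, or may have the same support. The marginals are in strict convex order. The terminal marginal has tails $e^{-V}$, where $V$ is the $p$-th power of a convex function and $p>1$, and the initial marginal has tails at most $e^{-\lambda V}$. The cost is measurable and satisfies a growth condition. We prove exponential convergence in relative entropy for $\lambda>(3p-1)/(2p-1)$, which means $\lambda>5/3$ for a Gaussian terminal marginal. For the remaining $\lambda>1$ we prove a stretched exponential rate with an explicit exponent. Examples with Lipschitz costs show that neither the threshold nor the exponent can be improved.
\end{abstract}

\tableofcontents

\section{Introduction}

Martingale optimal transport originates in model-independent pricing \cite{BHP,GHT}. Its entropic version (EMOT), also called the martingale Schr\"odinger bridge problem, selects the martingale coupling of two given laws that is closest in relative entropy to a reference measure \cite{HL,NW}. Dual potentials are constructed in \cite{NW} on the line and in \cite{CMS} for compactly supported marginals. See \cite{BBBL} for the multidimensional theory and for further work on dual attainment.

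The standard numerical method for EMOT is a Sinkhorn iteration. Its exponential convergence was proved by De March \cite{DM} for finitely supported marginals, and by Chen, Conforti, Ren and Wang \cite{CCRW} for compactly supported marginals on the line. Eckstein and Lakhal \cite{EL} treat general linear constraints, assuming that the log-densities of the iterates stay bounded.

The closest work is that of Kazeykina, Ren and Wang \cite{KRW}. They prove exponential convergence in relative entropy, in every dimension, for Lipschitz costs and marginals in strict convex order. They require the terminal support to be compact and convex, and to contain the initial support in its relative interior. Bifronte, Ley and Sylvestre \cite{BLS} then obtained a linear rate for a variant in which the martingale multiplier is updated by a gradient step. They allow bounded measurable costs and a nonconvex terminal support. Both supports are still compact, and the initial one lies in the interior of the convex hull of the terminal one.

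All these rates rest on bounded potentials, and none applies to a pair of Gaussian marginals. Without the martingale constraint, exponential rates for unbounded marginals are known \cite{CDG,Eck,CCGT}. With it, the update of the terminal potential involves an affine extrapolation, which can amplify an error while moving it towards infinity.

We remove the compactness assumptions and determine how much lighter the initial tails must be than the terminal ones. For tails $e^{-\lambda V}$ and $e^{-V}$, with $V^{1/p}$ convex, the conclusion of \cite{KRW} holds as soon as $\lambda>(3p-1)/(2p-1)$ (Theorem~\ref{thm:main}). Below this value it can fail, even for a Gaussian terminal marginal and a Lipschitz cost, and we identify the worst-case stretched exponent (Theorem~\ref{thm:sharp}). We do not decide whether the rate is exponential at the threshold itself. As in \cite{KRW}, the terminal support is convex.

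The main estimate is a bound of order $V^{q/p}$ on the potentials, uniform along the iteration, with an optimal range of $q$. Suppose that the entropy error is $e^{-v}$. Then any large excess of the potential over its limit, on a set slightly larger than $\{V\le v\}$, decreases by an amount of order $v$ per step. It is therefore removed in $O(v^{q/p-1})$ steps, after which a geometric contraction takes over. The delay is harmless when $q\le2p$, and this gives the threshold.

From \cite{KRW} we take the decreasing dual functional, the comparison with a convex log-partition function, the use of strict convex order in a compactness argument, and the cancellation in the symmetrized entropy. The idea of combining a stability estimate with the entropy decrement comes from \cite{CCGT}; see \cite{GN} for earlier polynomial rates. Our stability estimate chains local estimates over overlapping balls, a classical device that is used for optimal transport in \cite{LM}.

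Section~\ref{sec:main} states the results. Section~\ref{sec:well} sets up the iteration and its entropy identities. Section~\ref{sec:uniform} bounds the potentials and constructs the optimizer. Section~\ref{sec:stab} proves the stability estimate, Section~\ref{sec:exp} the convergence rates, and Section~\ref{sec:sharp} their optimality.

\section{Main results}\label{sec:main}

Let $\mu,\nu$ be probability measures on $\R^d$ with finite first moments and the same barycenter, which we take to be $0$. Their supports are $\X$ and $\Y$. We write $\mathcal M(\mu,\nu)$ for the set of their martingale couplings and $H(\cdot\mid\cdot)$ for relative entropy. Given a reference probability measure $R=e^{-c}\,\mu\otimes\nu$, the EMOT problem is
\begin{equation}\label{eq:emot}
\inf_{\pi\in\mathcal M(\mu,\nu)}H(\pi\mid R).
\end{equation}

\begin{definition}[Martingale Sinkhorn iteration]
Set $\psi^0=0$. Given $\psi^n$, choose $\varphi^{n+1}(x)\in\R$ and $h^{n+1}(x)\in\R^d$ so that
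\[
\exp\bigl(-\varphi^{n+1}(x)-\psi^n(y)-h^{n+1}(x)\cdot(y-x)-c(x,y)\bigr)\,\nu(\mathrm dy)
\]
is a probability measure with mean $x$. Let $\pi^{n+1,n}$ be the coupling with first marginal $\mu$ and these conditional laws, and put
\[
\psi^{n+1}(y)=\log\int\exp\bigl(-\varphi^{n+1}(x)-h^{n+1}(x)\cdot(y-x)-c(x,y)\bigr)\,\mu(\mathrm dx).
\]
\end{definition}

Fix $p>1$. A \emph{remainder} is a nondecreasing function $\omega:[1,\infty)\to[1,\infty)$ with $\omega(t)=o(t^p)$ as $t\to\infty$. Our assumptions prescribe the tails only up to a remainder.

\begin{assumption}[Tails of the marginals]\label{ass:tails}
There is a lower semicontinuous convex function $N:\R^d\to[1,\infty]$, equal to $1$ near the origin and finite $\nu$-almost everywhere, whose sublevel sets $K_t:=\{N\le t\}$ are bounded. With $V:=N^p$, the following hold for some $\lambda>1$, $d_0>0$ and some remainder $\omega_0$.
\begin{enumerate}
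\item \textbf{Terminal marginal.} We have $\int e^{V-\omega_0(N)}\dd\nu<\infty$, and
\begin{equation}\label{eq:ball}
\nu(B(y,r))\ge r^{d_0}e^{-V(y)-\omega_0(N(y))}\qquad\text{if }N(y)<\infty,\ 0<r\le1.
\end{equation}
\item \textbf{Initial marginal.} For every $t\ge1$,
\[
\mu\bigl\{x:B(x,e^{-\omega_0(t)})\not\subset K_t\bigr\}\le e^{-\lambda t^p+\omega_0(t)}.
\]
\end{enumerate}
\end{assumption}

In particular, $\Y$ is the closure of $\{N<\infty\}$ and $\mu(\intY)=1$.

\begin{assumption}[Reference cost and strict convex order]\label{ass:cost}
\leavevmode
\begin{enumerate}
\item We have $c(x,y)=c_0(x,y)+c_1(x)+c_2(x)\cdot(y-x)+u(y)$, where all terms are Borel, $|c_0(x,y)|\le\omega_0(N(y))$, $c_1\in L^1(\mu)$, and $u:\R^d\to\R$ is convex with $u\le CV$.
\item We have $\int f\dd\mu<\int f\dd\nu$ for every lower semicontinuous convex $f:\R^d\to(-\infty,\infty]$ that is $\nu$-integrable and not affine on $\intY$.
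\end{enumerate}
\end{assumption}

\begin{remark}[Examples]\label{rem:examples}
\leavevmode
\begin{enumerate}
\item[(a)] Let $\nu$ have density $\exp(-\|y\|^p+\xi(y))$, where $\|\cdot\|$ is a norm and $\xi$ is locally bounded and $o(|y|^p)$. If $\int e^{\lambda\|x\|^p}\dd\mu<\infty$, then Assumption~\ref{ass:tails} holds with $N=\max(1,\|\cdot\|)$. Every nondegenerate Gaussian $\nu$ is of this form, with $p=2$.
\item[(b)] Let $\Y$ be a convex body on which $\nu$ has a density bounded away from zero. Suppose that $\X\subset\Y$ and that $C_j:=1+\int\operatorname{dist}(x,\partial\Y)^{-j}\dd\mu<\infty$ for all $j\ge1$. This allows $\X=\Y$. Take $N=1$ on $\Y$ and $N=\infty$ elsewhere. Then Assumption~\ref{ass:tails} holds for every $p$ and $\lambda$, with $\omega_0(t)=C+\inf_j(\lambda t^p+\log C_j)/j$.
\item[(c)] Convexity gives $|y|\le CN(y)$. Hence Assumption~\ref{ass:cost}(1) covers every cost that is Lipschitz in $y$, uniformly in $x$, and has $c(\cdot,0)\in L^1(\mu)$. It also covers bounded measurable costs, and the costs $|x-y|^2/\eps$ when $|y|^2\le CV(y)$.
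\item[(d)] By Jensen's inequality, Assumption~\ref{ass:cost}(2) holds if some martingale coupling is equivalent to $\mu\otimes\nu$. It is thus necessary for the representation in Theorem~\ref{thm:opt}.
\end{enumerate}
\end{remark}

Define
\[
q_*:=1+\frac p{\lambda-1},\qquad \lambda_c:=\frac{3p-1}{2p-1},
\]
so that $\lambda>\lambda_c$ if and only if $q_*<2p$. The first result replaces the uniform boundedness of the potentials that is available in the compact setting.

\begin{theorem}[Uniform growth modulo affine functions]\label{thm:growth}
Under Assumptions~\ref{ass:tails} and~\ref{ass:cost}, the iteration is well defined. If $q\ge p$ and $q>q_*$, there are $C<\infty$ and affine functions $A_n$ such that $|\psi^n-A_n|\le CN^q$ for all $n\ge0$.
\end{theorem}

The limit satisfies this bound with $q=p$, whatever the value of $\lambda$.

\begin{theorem}[Representation of the optimizer]\label{thm:opt}
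Under Assumptions~\ref{ass:tails} and~\ref{ass:cost}, problem \eqref{eq:emot} has finite value and a unique minimizer $\pi^\star$. Moreover,
\[
\frac{\mathrm d\pi^\star}{\mathrm dR}(x,y)=\exp\bigl(-\varphi^\star(x)-\psi^\star(y)-h^\star(x)\cdot(y-x)\bigr),
\qquad\varphi^\star\in L^1(\mu),\quad|\psi^\star|\le CV.
\]
\end{theorem}

These two bounds lead to the main result.

\begin{theorem}[Convergence rate in relative entropy]\label{thm:main}
Let Assumptions~\ref{ass:tails} and~\ref{ass:cost} hold.
\begin{enumerate}
\item If $\lambda>\lambda_c$, there is $\alpha\in(0,1)$ such that
\[
H(\pi^\star\mid\pi^{n+1,n})\le\alpha^nH(\pi^\star\mid\pi^{1,0}),\qquad n\ge0.
\]
\item If $1<\lambda\le\lambda_c$, set
\[
\kappa_*:=\frac p{q_*-p}=\frac{p(\lambda-1)}{p-(p-1)(\lambda-1)}\in(0,1].
\]
For every $\kappa<\kappa_*$, we have $H(\pi^\star\mid\pi^{n+1,n})\le\exp(-n^\kappa)$ for all large $n$.
\end{enumerate}
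\end{theorem}

For $p=2$ we get $\lambda_c=5/3$ and $\kappa_*=2(\lambda-1)/(3-\lambda)$. For instance, part (1) applies to $\mu=\mathcal N(0,\Sigma_0)$ and $\nu=\mathcal N(0,\Sigma)$, with any Lipschitz cost, when $\Sigma_0\prec\frac35\Sigma$. In the compact setting of \cite{KRW} one may take $\lambda$ arbitrarily large, and \eqref{eq:ball} is not needed, so their convergence theorem is recovered (Remark~\ref{rem:compact}).

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $p>1$, $1<\lambda<\lambda_c$ and $\kappa>\kappa_*$. Let $\nu$ have density proportional to $e^{-|y|^p}$ on $\R$. There are a measure $\mu$ and a Lipschitz cost $c$ such that Assumptions~\ref{ass:tails} and~\ref{ass:cost} hold with these $p,\lambda$, and
\[
H(\pi^\star\mid\pi^{n+1,n})\ge\exp(-n^\kappa)\qquad\text{for all large }n.
\]
Since $\kappa_*<1$, exponential convergence can fail for every $\lambda\in(1,\lambda_c)$.
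\end{theorem}

\section{Well-posedness and entropy identities}\label{sec:well}

In this section we express the iteration through affine functions and bound the potentials in $L^1(\nu)$. Both assumptions are in force from now on.

\subsection{Conventions and geometry}

The terms $c_1,c_2,u$ of the cost can be absorbed into the potentials. The couplings $\pi^{n+1,n}$ are therefore those obtained with the cost $c_0$ and the initial potential $u$, and we work with this description. After subtracting an affine function,
\begin{equation}\label{eq:init}
0=u(0)\le u\le C_0N^{q_0}
\end{equation}
with $q_0=p$. For use in Section~\ref{sec:sharp} we allow any $q_0\ge p$.

Constants $C$ and remainders $\omega$ may change from line to line. They do not depend on $n,t,x,y$, and they depend on $u$ only through $C_0$ and $q_0$. We always take $x\in\intY$, and $y$ with $N(y)<\infty$. For an affine function $m$ we set $\|m\|:=|m(0)|+|\nabla m|$.

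Let $\delta_t:=\delta e^{-\omega_0(t)-t}$ and
\[
D_t:=\{z:B(z,\delta_t)\subset K_t\},\qquad\tau(x):=\min\{t\in\{1,2,\dots\}:x\in D_t\},
\]
where $\delta\in(0,1]$ is so small that $0\in D_1$. The compact convex sets $D_t$ increase to $\intY$, and
\begin{equation}\label{eq:tau}
N\le\tau,\qquad\mu(\tau>t)\le e^{-\lambda t^p+\omega(t)},\qquad\int e^{\lambda'\tau^p}\dd\mu<\infty\quad(\lambda'<\lambda).
\end{equation}
Convexity of $N$, the inequality $\delta_{t+s}\le e^{-s}\delta_t$ and \eqref{eq:ball} give the following facts.
\begin{enumerate}
\item[(G1)] If $z\in D_t$, then $B(z,\delta_t/2)\subset D_{t+1}$. For every affine $m$, this ball contains a ball $B$ of radius $\delta_t/4$ on which $m\ge m(z)$, and $\nu(B)\ge e^{-t^p-\omega(t)}$.
\item[(G2)] If $x\in D_{t'}$, $y\in K_t$ and $0<s<1$, then $(1-s)x+sy\in D_{t''}$ whenever $t''\ge(1-s)t'+st$ and $t''\ge t'-\log(1-s)$.
\end{enumerate}

\subsection{The normalized iteration}

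We call $(\psi,G)$ a \emph{normalized pair} if $G:\R^d\to[0,\infty]$ is lower semicontinuous, convex and $\nu$-integrable, $G(0)=0$, and $\psi$ is Borel with $G-\omega_0(N)\le\psi\le G+\omega_0(N)$. Such a $G$ is finite on $\intY$.

\begin{lemma}[One martingale update]\label{lem:update}
Let $(\psi,G)$ be a normalized pair. For each $x$ there is a unique affine function $\ell_x$ such that
\[
k(x,y):=\exp\bigl(\ell_x(y)-\psi(y)-c_0(x,y)\bigr)
\]
is a probability density with respect to $\nu(\mathrm dy)$ with mean $x$. It is measurable in $x$, and
\begin{gather}
\ell_x(x)\ge G(x)+V(x)-\omega(N(x))\ge-C,\label{eq:lower}\\
\sup_{D_t}G\le e^{t^p+\omega(t)}\int G\dd\nu,\qquad\sup_{D_t}\ell_x\le\sup_{D_{t+1}}G+t^p+\omega(t).\label{eq:local}
\end{gather}
\end{lemma}

\begin{proof}
The function $\theta\mapsto\log\int e^{\theta\cdot(y-x)-\psi(y)-c_0(x,y)}\nu(\mathrm dy)$ is finite and smooth on $\R^d$, because $|y|\le CN(y)$ and $p>1$. It is strictly convex and coercive, because $x\in\intY$. Its unique minimizer is measurable in $x$ and is the slope of $\ell_x$.

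Put $P=k(x,\cdot)\nu$. Both $G$ and $V$ are $P$-integrable, and the entropy inequality gives $H(P\mid\nu)\ge\int(V-\omega_0(N))\dd P-C$. For every $\eps\in(0,1)$ we obtain
\[
\ell_x(x)=H(P\mid\nu)+\int(\psi+c_0(x,\cdot))\dd P\ge\int\bigl(G+(1-\eps)V\bigr)\dd P-C_\eps.
\]
Jensen's inequality and optimization in $\eps$ prove \eqref{eq:lower}.

For the first bound in \eqref{eq:local}, apply (G1) to a supporting affine function of $G$ at $z\in D_t$. For the second, apply (G1) to $\ell_x$ and use $\int_Bk(x,\cdot)\dd\nu\le1$.
\end{proof}

Start from $(\psi_0,G_0)=(u,u)$. Given $(\psi_n,G_n)$, let $\ell_{n,x}$ and $k_n$ be as in the lemma, and set
\[
\pi_n:=k_n\,\mu\otimes\nu,\qquad r_n(y):=\int k_n(x,y)\,\mu(\mathrm dx),\qquad\nu_n:=r_n\nu.
\]
The function $\log\int e^{\ell_{n,x}}\mu(\mathrm dx)$ is convex and lower semicontinuous. It is $\nu$-integrable, being at most $\psi_n+r_n+\omega_0(N)$. Let $a_n$ be an affine function supporting it at $0$, and define the next normalized pair by
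\begin{equation}\label{eq:iteration}
G_{n+1}:=\log\int e^{\ell_{n,x}}\mu(\mathrm dx)-a_n,\qquad
\psi_{n+1}:=\log\int e^{\ell_{n,x}-c_0(x,\cdot)}\mu(\mathrm dx)-a_n.
\end{equation}
Then $\psi_{n+1}=\psi_n+\log r_n-a_n$ almost everywhere. Adding an affine function to a potential does not change the coupling. Thus the iteration is well defined, $\pi_n=\pi^{n+1,n}$, and $\psi_n-u-\psi^n$ is affine.

\begin{proposition}[Entropy decrement and integral bound]\label{prop:integral}
The numbers $\Phi_n:=\int\psi_n\dd\nu-\int\ell_{n,x}(x)\,\mu(\mathrm dx)$ satisfy
\begin{equation}\label{eq:decrement}
\Phi_n-\Phi_{n+1}\ge H(\nu\mid\nu_n)+H(\nu_{n+1}\mid\nu),
\end{equation}
and $|\Phi_n|+\int G_n\dd\nu+\|a_n\|\le C$ for all $n$.
\end{proposition}

\begin{proof}
Put $S=\int G_n\dd\nu$ and $t=\tau(x)$, and let $0<\eps<1$. By \eqref{eq:local} and convexity, $G_n\le G_n(x)+\eps Se^{t^p+\omega(t)}$ on $B(x,\eps\delta_t/2)$. This ball contains a ball of half the radius on which $\ell_{n,x}\ge\ell_{n,x}(x)$. Integrating $k_n(x,\cdot)$ over the latter gives
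\[
\ell_{n,x}(x)\le G_n(x)+\eps Se^{t^p+\omega(t)}+t^p+\omega(t)+d_0\log(1/\eps).
\]
Hence $\Phi_n$ is finite, by \eqref{eq:tau} and \eqref{eq:lower}. Lemma~\ref{lem:gap} gives $\int G_n\dd\mu\le\vartheta S$ with a fixed $\vartheta<1$. Fixing $\eps$ small, we get $\Phi_n\ge(1-\vartheta)S/2-C$.

The probability measure $\pi':=(k_n/r_n)\,\mu\otimes\nu$ has second marginal $\nu$. Integrating first in $y$, we find
\[
H(\pi_{n+1}\mid\pi')=\int(\ell_{n+1,x}-\ell_{n,x}+a_n)(x)\,\mu(\mathrm dx),\qquad
H(\nu\mid\nu_n)=\int(\psi_n-\psi_{n+1}-a_n)\dd\nu.
\]
The sum is $\Phi_n-\Phi_{n+1}$, and data processing proves \eqref{eq:decrement}. Since $\Phi_0\le C$ by \eqref{eq:init} and \eqref{eq:lower}, both $\Phi_n$ and $S$ are bounded. Finally, $\int|\log r_n|\dd\nu\le2+H(\nu\mid\nu_n)\le C$. So $a_n$ is bounded in $L^1(\nu)$, and hence in $\|\cdot\|$.
\end{proof}

\section{Uniform estimates and existence of the optimizer}\label{sec:uniform}

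So far we know that $\sup_{D_t}G_n\le e^{t^p+\omega(t)}$. We first improve this to some polynomial bound. That gives a precise estimate of the densities, from which the optimal exponent follows.

\subsection{Growth of the potentials}

\begin{proposition}[A polynomial bound]\label{prop:poly}
For some $q_1<\infty$, we have $M(t):=\sup_n\sup_{D_t}G_n\le Ct^{q_1}$.
\end{proposition}

\begin{proof}
Fix $\rho<1$ with $\lambda\rho^p>1$, put $\sigma=(1+\rho)/2$, and let $t$ be large. If $\tau(x)\le\rho t$ and $y\in D_t$, the midpoint $z$ of $x$ and $y$ lies in $D_{\sigma t}$ by (G2). By \eqref{eq:lower} and \eqref{eq:local},
\[
\ell_{n,x}(y)=2\ell_{n,x}(z)-\ell_{n,x}(x)\le2M(\sigma t+1)+Ct^p.
\]
Set $A(t):=2M(\sigma t+1)+Ct^{q_0}$ with $C$ large. On $D_t$ we then have $G_0\le A(t)$ and, by \eqref{eq:iteration},
\[
e^{G_{n+1}}\le e^{A(t)}+e^{G_n}s_n,\qquad s_n:=e^{\omega(t)}\int_{\{\tau>\rho t\}}k_n(x,\cdot)\,\mu(\mathrm dx).
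\]
The functions $f_n:=(G_n-A(t))_+$ therefore satisfy $f_0=0$ and
\[
f_{n+1}\le\log(1+e^{f_n}s_n)\le(f_n-1)_++e\,s_n.
\]

Let $B\subset D_t$ be any ball given by (G1) at level $t-1$. By \eqref{eq:tau}, the $\nu$-average of $e\,s_n$ over $B$ is at most $\eps:=e^{-\gamma t^p}$, where $\gamma=(\lambda\rho^p-1)/2$. Let $U_n$ and $P_n$ be the averages of $f_n$ and $\mathbf 1_{\{f_n\ge1\}}$ over $B$. Then
\[
U_{n+1}\le\min\{U_n-P_n,\ M(t)P_n\}+\eps.
\]
If $P_n\ge\eps$, this gives $U_{n+1}\le U_n$. Otherwise it gives $U_{n+1}\le\eps(M(t)+1)$. Thus $U_n\le\eps(M(t)+1)$ for all $n$ and all such $B$. Given $n$ and $z\in D_{t-1}$, we can choose $B$ so that $G_n\ge G_n(z)$ on $B$. Hence
\[
M(t-1)\le A(t)+1+e^{-\gamma t^p}M(t).
\]
Apply this $j$ times, where $j\gamma>1$. Since $e^{-j\gamma t^p}M(t+j)\to0$, we obtain, for a fixed $\sigma'\in(\sigma,1)$ and all large $t$,
\[
M(t)\le2jM(\sigma't)+Ct^{q_0}.
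\]
The claim follows by induction, for any $q_1\ge q_0$ with $2j(\sigma')^{q_1}\le1/2$.
\end{proof}

Set
\[
Q(a,b):=a^p+pa^{p-1}(b-a)\le b^p,\qquad\rho_*:=\frac p{p-1+\lambda}=1-\frac1{q_*}.
\]
The function $Q$ increases in $b$, and it increases in $a$ on $[0,b]$.

\begin{lemma}[Density bounds]\label{lem:density}
Let $(\psi,G)$ be a normalized pair with $\sup_{D_t}G\le Ct^{q_1}$ for all $t$. Then $G$ and $V$ are $e^{\omega(t)}$-Lipschitz on $D_t$, and $\|\ell_x\|\le e^{\omega(\tau(x))}$. If $\tau(x)\le t$ and $y\in K_t$, then
\begin{equation}\label{eq:tangent}
\ell_x(y)\le G(y)+Q(N(x),N(y))+\omega(t).
\end{equation}
For every $\rho\in(\rho_*,1)$ there is $\gamma\in(0,1)$, depending only on $\rho,p,\lambda$, such that
\begin{gather}
\int_{\{\tau>\rho t\}}k(x,y)\,\mu(\mathrm dx)\le Ce^{-\gamma t^p}\qquad(y\in K_t),\label{eq:outer}\\
k(x,y)\le Ce^{(1-\gamma)\lambda\tau(x)^p}+Ce^{(1-\gamma)V(y)}.\label{eq:kernel}
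\end{gather}
\end{lemma}

\begin{proof}
The functions $G$ and $V$ are convex, nonnegative and polynomially bounded on $D_{t+1}$, so (G1) gives the Lipschitz bounds. In the same way, \eqref{eq:lower} and \eqref{eq:local} bound $\|\ell_x\|$.

Let $\tau(x)\le t$ and $f:=\ell_x-G$. For $z\in D_{t+1}$, integrate $k(x,\cdot)$ over a ball $B(z,e^{-\omega(t)})$ so small that $f\ge f(z)-1$ on it. By \eqref{eq:ball}, this gives $f(z)\le V(z)+\omega(t)$. By (G2) we may take $z=(1-s)x+sy$ with $0<s\le1/2$. Write $a=N(x)$ and $b=N(y)$. Concavity of $f$, convexity of $N$ and \eqref{eq:lower} yield
\begin{align*}
f(y)\le\frac{f(z)-(1-s)f(x)}s
&\le a^p+\frac{(a+s(b-a))^p-a^p}s+\frac{\omega(t)}s\\
&\le Q(a,b)+Cs^{\min(1,p-1)}t^p+\frac{\omega(t)}s.
\end{align*}
The choice $s=\min\{1/2,(\omega(t)/t^p)^{1/2}\}$ proves \eqref{eq:tangent}.

If $\tau=\tau(x)>\rho N(y)$, then \eqref{eq:tangent} at level $\tau/\rho$ gives
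\[
\log k(x,y)\le Q(\tau,\tau/\rho)+\omega(\tau)=(p/\rho-p+1)\tau^p+\omega(\tau).
\]
Here $p/\rho-p+1<\lambda$ because $\rho>\rho_*$. Together with \eqref{eq:tau}, this proves \eqref{eq:outer}. If $\tau(x)\le\rho N(y)$, then $\log k(x,y)\le Q(\rho,1)V(y)+\omega(N(y))$, and $Q(\rho,1)<1$. The two cases prove \eqref{eq:kernel}.
\end{proof}

By Proposition~\ref{prop:poly}, the lemma applies to all iterates with the same constants. Theorem~\ref{thm:growth} is the case $t_1=\infty$ of the next statement.

\begin{proposition}[The growth exponent]\label{prop:growth}
Let $q\ge p$, $q>q_*$ and $1\le t_1\le\infty$. If $u\le C_0N^q$ on $K_{t_1}$, then $G_n\le CN^q$ on $K_{t_1}$, with $C$ independent of $n$ and $t_1$.
\end{proposition}

\begin{proof}
Choose $\rho>\rho_*$ with $q(1-\rho)>1$. For $s<1$ close to $1$, the number $\sigma:=s+(1-s)\rho$ satisfies $\sigma^q<s$. Put $M_n(t):=\sup_{K_t}G_n$. If $\tau(x)\le\rho t$ and $y\in K_t$, then $z:=(1-s)x+sy\in K_{\sigma t}$. By \eqref{eq:lower} and \eqref{eq:tangent},
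\[
\ell_{n,x}(y)=\frac{\ell_{n,x}(z)-(1-s)\ell_{n,x}(x)}s\le\frac{G_n(z)}s+Ct^p.
\]
By \eqref{eq:outer}, the other points $x$ contribute at most $e^{G_n(y)-\gamma t^p+\omega(t)}$ to $e^{G_{n+1}(y)}$. Consequently there is $t_0$ such that
\[
M_{n+1}(t)\le\max\bigl\{s^{-1}M_n(\sigma t)+Ct^p,\ M_n(t)\bigr\},\qquad t\ge t_0.
\]
When $t\le t_0/\sigma$, the point $z$ lies in a fixed set $D_{t''}$ by (G2), so the first entry may be replaced by a constant. Thus $\sup_nM_n(t_0/\sigma)\le C$. Since $\sigma^q/s<1$ and $q\ge p$, induction on $n$ now gives $M_n(t)\le Ct^q$ for $t_0\le t\le t_1$, with a sufficiently large $C$.
\end{proof}

\subsection{Existence and growth of the optimizer}

We use the standard bound $\int(1-\sqrt r)^2\dd\nu\le\min\{H(\nu\mid r\nu),H(r\nu\mid\nu)\}$ for probability densities $r$. By \eqref{eq:kernel}, $r_n\le Ce^{(1-\gamma)V}$. The Cauchy--Schwarz inequality therefore gives, for every $q$,
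\begin{equation}\label{eq:weighted}
\int N^q|1-r_n|\dd\nu\le C_qH(\nu\mid\nu_n)^{1/2}.
\end{equation}
The right-hand side tends to zero by Proposition~\ref{prop:integral}.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\emph{Construction of the limit.} We run the iteration with initial potential $0$, so that the limiting objects do not depend on $u$. The affine terms cancel in the symmetrized entropy:
\begin{equation}\label{eq:sym}
H(\pi_n\mid\pi_j)+H(\pi_j\mid\pi_n)=\int(\psi_n-\psi_j)(r_j-r_n)\dd\nu.
\end{equation}
By Proposition~\ref{prop:growth}, \eqref{eq:weighted} and Pinsker's inequality, $\pi_n$ converges in total variation to a measure $\pi^\star=k_\star\,\mu\otimes\nu$ with marginals $\mu$ and $\nu$. The second moments are uniformly bounded, so $\pi^\star\in\mathcal M(\mu,\nu)$.

Along a subsequence, $k_n\to k_\star$ almost everywhere. The sequences $\|\ell_{n,x}\|$ and $\psi_n(y)$ are bounded for fixed $x,y$. Hence $\ell_{n,x}(y)-\psi_n(y)$ has a finite limit almost everywhere. Fix $x_0$ for which this holds for $\nu$-almost every $y$, and extract again so that $\ell_{n,x_0}$ converges. Then $\psi_n\to\psi_\star$ almost everywhere, and $\ell_{n,x}\to\ell_{\star,x}$ for $\mu$-almost every $x$.

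The second marginal constraint reads $\psi_\star=\log\int e^{\ell_{\star,x}-c_0(x,\cdot)}\mu(\mathrm dx)$. We use this formula to define $\psi_\star$ everywhere, and set $G_\star:=\log\int e^{\ell_{\star,x}}\mu(\mathrm dx)$. Fatou's lemma in \eqref{eq:iteration} gives $G_\star\le CN^q$ for some $q$. After subtracting an affine function, $(\psi_\star,G_\star)$ is a normalized pair with density $k_\star$, and Lemma~\ref{lem:density} applies to it. We have $\int k_\star(x,y)\mu(\mathrm dx)=1$ for every $y$. Fix $\rho\in(\rho_*,1)$. By \eqref{eq:outer} there is an integer $T$ such that
\begin{equation}\label{eq:inner}
\int_{\{\tau\le\rho t\}}k_\star(x,y)\,\mu(\mathrm dx)\ge\frac12\qquad(t\ge T,\ y\in K_t).
\end{equation}

\emph{Optimality.} We have
\[
\log\frac{\mathrm d\pi^\star}{\mathrm dR}=\ell_{\star,x}(y)+c_1(x)+c_2(x)\cdot(y-x)+u(y)-\psi_\star(y).
\]
This has the stated form, with $\psi^\star=\psi_\star-u$ and $\varphi^\star(x)=-\ell_{\star,x}(x)-c_1(x)$. The latter is $\mu$-integrable by \eqref{eq:lower} and \eqref{eq:tangent}. Integrating first in $y$, we get for every $\pi\in\mathcal M(\mu,\nu)$
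\[
H(\pi\mid R)=H(\pi\mid\pi^\star)-\int\varphi^\star\dd\mu-\int\psi^\star\dd\nu.
\]
This proves finiteness, optimality and uniqueness.

\emph{Growth.} It remains to prove
\begin{equation}\label{eq:Gstar}
G_\star\le CV.
\end{equation}
Put $F_x:=G_\star-\ell_{\star,x}$. By \eqref{eq:lower} and \eqref{eq:tangent}, we have $F_x(x)\le C$, and $F_x\ge-Ct^p$ on $K_t$ if $\tau(x)\le t$. By \eqref{eq:inner}, for $t'\ge T$ and $z\in K_{t'}$ there is $x$ with $\tau(x)\le\rho t'$ and $F_x(z)\le\omega(t')$.

Fix a small $s>0$, and let $t\ge T/s$ and $y\in K_t$. Choose $x_1$ with $\tau(x_1)\le t_1:=\rho t$ and $F_{x_1}(y)\le Ct^p$. Given $x_j$, set $z_j:=(1-s)x_j+sy$ and choose $x_{j+1}$ with
\[
\tau(x_{j+1})\le t_{j+1}:=\rho\bigl((1-s)t_j+st\bigr),\qquad F_{x_{j+1}}(z_j)\le Ct^p.
\]
The affine function $F_{x_{j+1}}-F_{x_j}$ is at most $Ct^p$ at $z_j$ and at least $-Ct^p$ at $x_j$. It is thus at most $Ct^p/s$ at $y$, and so $F_{x_j}(y)\le Cjt^p/s$.

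Take $j$ with $\rho^j\le s$. Since $t_j\le\rho^jt+st/(1-\rho)$, we have $N(z_j)\le C'st$, where $C'=2+1/(1-\rho)$. As before, $\ell_{\star,x_j}(y)\le(G_\star(z_j)+Ct^p)/s$. Therefore
\[
\sup_{K_t}G_\star\le s^{-1}\sup_{K_{C'st}}G_\star+C_st^p.
\]
Since $p>1$, we can choose $s$ with $(C's)^p\le s/2$. Induction then gives \eqref{eq:Gstar}.
\end{proof}

Return to a general $u$ satisfying \eqref{eq:init}, and put $H_n:=H(\pi^\star\mid\pi_n)$. Integrating $\log(k_\star/k_n)$ shows that $H_n-\Phi_n$ does not depend on $n$. With \eqref{eq:decrement} and the cancellation in \eqref{eq:sym}, this gives
\begin{equation}\label{eq:Hn}
H_n-H_{n+1}\ge H(\nu\mid\nu_n)+H(\nu_{n+1}\mid\nu),\qquad
H_n\le\int(\psi_n-\psi_\star)(1-r_n)\dd\nu.
\end{equation}
By \eqref{eq:weighted}, $\sum_nH_n^2\le C$. Since $H_n$ is nonincreasing,
\begin{equation}\label{eq:slow}
H_n\le C(n+1)^{-1/2}.
\end{equation}

\section{A weighted stability estimate}\label{sec:stab}

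The stability estimate of \cite{KRW} requires a positive lower bound on a density, which is not available here. We prove instead that a small entropy forces the affine parts of the log-density to be close to a single affine function. Write $[s]:=\min(|s|,1)$, and $[m]:=\min(\|m\|,1)$ for affine $m$. Both satisfy the triangle inequality.

\begin{theorem}[Stability of the affine parts]\label{thm:stab}
There is a remainder $\omega_1$ with the following property. Let $\pi$ be a probability measure with $\log(\mathrm d\pi/\mathrm d\pi^\star)(x,y)=m_x(y)-g(y)$, where $g$ is Borel and $(m_x)$ is a measurable family of affine functions. Then there is $x_0$ with $\tau(x_0)\le T$ such that
\[
\int[m_x-m_{x_0}]^2e^{-\omega_1(\tau(x))}\mu(\mathrm dx)\le CH(\pi^\star\mid\pi).
\]
\end{theorem}

\begin{proof}
Put $H=H(\pi^\star\mid\pi)$ and $I(x):=\int[m_x(y)-g(y)]^2k_\star(x,y)\nu(\mathrm dy)$. Since $e^w-1-w\ge[w]^2/3$, we have $\int I\dd\mu\le3H$.

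\emph{Local approximation.} For $t\ge T$ choose a radius $r=e^{-\omega(t)}\le\delta_t/2$, nonincreasing in $t$. By Lemma~\ref{lem:density}, we can take it so small that $G_\star$, $V$ and all $\ell_{\star,x}$ with $\tau(x)\le t$ vary by at most $1$ on each ball $B(z,r)$ with $z\in D_t$. For these $x$ we have $k_\star(x,\cdot)\ge e^{-\omega(t)}k_\star(x,z)$ on $B(z,r)$. Hence
\[
\int_{\{\tau\le t\}}k_\star(x,z)\int_{B(z,r)}[m_x(y)-g(y)]^2\nu(\mathrm dy)\,\mu(\mathrm dx)\le e^{\omega(t)}H.
\]
By \eqref{eq:inner}, one of the functions $m_x$ with $\tau(x)\le t$, which we denote by $m^z$, satisfies
\begin{equation}\label{eq:approx}
\int_{B(z,r)}[m^z(y)-g(y)]^2\nu(\mathrm dy)\le e^{\omega(t)}H.
\end{equation}
Let $m_{x_0}$ be the choice made for $z=0$ and $t=T$. Since $r$ is nonincreasing, we can take $m^0=m_{x_0}$ for every $t$.

\emph{Chaining.} Let $m$ be affine and $z\in D_t$. The ball $B(z,r/2)$ contains a ball of radius $r/8$ on which $|m|\ge|m(z)|+r|\nabla m|/8\ge e^{-\omega(t)}\|m\|$. By \eqref{eq:ball},
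\begin{equation}\label{eq:affine}
[m]^2\le e^{V(z)+\omega(t)}\int_{B(z,r/2)}[m(y)]^2\nu(\mathrm dy).
\end{equation}
If $z,z'\in D_t$ and $|z-z'|\le r/2$, then \eqref{eq:approx} and \eqref{eq:affine} give $[m^z-m^{z'}]^2\le e^{t^p+\omega(t)}H$. The segment from $0$ to $z$ lies in $D_t$ and can be traversed in at most $Ct/r\le e^{\omega(t)}$ such steps. Thus
\[
[m^z-m_{x_0}]^2\le e^{t^p+\omega(t)}H\qquad(z\in D_t).
\]

\emph{Conclusion.} Given $x$, take $t=\max(\tau(x),T)$ and $z=x$. By \eqref{eq:lower}, $k_\star(x,\cdot)\ge e^{V(x)-\omega(t)}$ on $B(x,r)$. Apply \eqref{eq:affine} to $m_x-m^x$. Using \eqref{eq:approx} and the last display, we obtain
\[
[m_x-m_{x_0}]^2\le e^{\omega_1(\tau(x))}\bigl(I(x)+e^{\tau(x)^p}H\bigr)
\]
for some remainder $\omega_1$. Since $\lambda>1$, the function $e^{\tau^p}$ is $\mu$-integrable, and the result follows.
\end{proof}

\section{Exponential convergence}\label{sec:exp}

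We now show that an error $e^{-v}$ improves to $e^{-(1+\eta/4)v}$ within a controlled number of steps. Fix $\rho\in(\rho_*,1)$, let $\gamma$ be as in Lemma~\ref{lem:density}, and set $\eta:=\gamma/2$.

\begin{proposition}[One block of iterations]\label{prop:block}
There are $v_0$ and $C$ with the following property. Let $v\ge v_0$, define $t$ by $t^p=(1+\eta)v$, and suppose that $H_n\le e^{-v}$. Then
\[
H_j\le e^{-(1+\eta/4)v}\quad\text{and}\quad\sup_{K_t}G_j\le Cv
\qquad\text{for all }j\ge n+C\Bigl(v+v^{-1}\sup_{K_t}G_n\Bigr).
\]
\end{proposition}

\begin{proof}
All terms $o(v)$ below are uniform in $j$ and $n$. Note that $t$ and $\omega(t)$ are $o(v)$.

Let $j\ge n$ and $g_j:=\psi_j-\psi_\star$. Apply Theorem~\ref{thm:stab} to $\pi_j$. It gives an affine function $\bar m$, with $\|\bar m\|\le C$ by Lemma~\ref{lem:density}, such that the functions $m_x:=\ell_{j,x}-\ell_{\star,x}-\bar m$ satisfy
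\begin{equation}\label{eq:stabj}
\int[m_x]^2e^{-\omega_1(\tau(x))}\mu(\mathrm dx)\le CH_j\le Ce^{-v}.
\end{equation}

\emph{The exceptional set.} Let $E:=\{x:\|m_x\|\max_{K_t}(1+|y|)>1/10\}$. By \eqref{eq:tau} and \eqref{eq:stabj},
\[
\mu(E)\le\mu(\tau>t)+Ct^2e^{\omega_1(t)-v}\le e^{-v+o(v)}.
\]
Put $b_j:=\int_Ek_j(x,\cdot)\mu(\mathrm dx)$ and $b_\star:=\int_Ek_\star(x,\cdot)\mu(\mathrm dx)$. By \eqref{eq:kernel} and H\"older's inequality, both are at most $C\mu(E)^\eta+Ce^{(1-\gamma)(1+\eta)v}\mu(E)$ on $K_t$. Both have $\nu$-integral $\mu(E)$. Hence
\begin{equation}\label{eq:bad}
\sup_{K_t}(b_j+b_\star)\le e^{-\eta v+o(v)},\qquad\int_{K_t}(b_j+b_\star)^2\dd\nu\le e^{-(1+\eta)v+o(v)}.
\end{equation}
Set $\hat g:=g_{j+1}+a_j-\bar m$. By \eqref{eq:iteration}, $e^{\hat g}=\int e^{m_x}k_\star(x,\cdot)\mu(\mathrm dx)$. Since $e^{m_x}k_\star=e^{g_j-\bar m}k_j$, we obtain
\begin{equation}\label{eq:split}
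e^{\hat g}-1=\int_{E^c}(e^{m_x}-1)k_\star(x,\cdot)\,\mu(\mathrm dx)-b_\star+e^{g_j-\bar m}b_j.
\end{equation}
On $K_t$ the integral has absolute value at most $1/5$.

\emph{Removal of the excess.} For $v$ large, \eqref{eq:bad} and \eqref{eq:split} give
\[
e^{g_{j+1}}\le e^{Ct}+e^{g_j-\eta v/2}\qquad\text{on }K_t.
\]
It follows that $g_j\le Ct$ on $K_t$ for all $j\ge n':=n+C(1+v^{-1}\sup_{K_t}G_n)$. With \eqref{eq:Gstar}, this proves the bound on $G_j$.

Let $j\ge n'$. Now \eqref{eq:split} shows that $|e^{\hat g}-1|\le1/2$ on $K_t$. On this set we thus have $|\hat g|\le1$ and
\[
|\hat g(y)|\le C(1+|y|)\int[m_x]k_\star(x,y)\,\mu(\mathrm dx)+e^{o(v)}(b_j+b_\star)(y).
\]
By Cauchy--Schwarz and \eqref{eq:stabj}, the squared $L^2(\nu)$ norm of the first term is at most
\[
CH_j\int(1+|y|)^2e^{\omega_1(\tau(x))}k_\star(x,y)\,\pi^\star(\mathrm dx,\mathrm dy).
\]
This integral is finite. Indeed, \eqref{eq:kernel} gives $k_\star\in L^s(\pi^\star)$ for some $s>1$, and the other two factors have moments of all orders. Therefore
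\begin{equation}\label{eq:L2}
\int_{K_t}\hat g^2\dd\nu\le CH_j+Ce^{-(1+\eta/2)v}.
\end{equation}

\emph{Contraction.} Write $r=r_{j+1}$ and $\Delta=H_j-H_{j+1}$. The measures $\nu$ and $\nu_{j+1}$ have the same barycenter, so \eqref{eq:Hn} gives
\[
H_{j+1}\le\int\hat g(1-r)\dd\nu,\qquad\int(1-\sqrt r)^2\dd\nu\le\int(r\log r-r+1)\dd\nu\le\Delta.
\]
Since $|1-r|\le2|1-\sqrt r|+(1-\sqrt r)^2$, the set $K_t$ contributes at most $2\|\hat g\|_{L^2(K_t,\nu)}\sqrt\Delta+\Delta$ to the first integral.

Outside $K_t$ we use $-CV\le\hat g\le CN^q$, which holds for some $q$ by \eqref{eq:Gstar} and Proposition~\ref{prop:growth}. Fix $\eps>0$ with $(1-2\eps)(1+\eta)\ge1+\eta/2$. Then
\[
\hat g(1-r)\le CN^q+CVr\le CN^q+CVe^{\eps V}+C\eps^{-1}\mathbf 1_{\{r>e^{\eps V}\}}\,r\log r.
\]
For $v$ large we have $e^{\eps V}\ge e^2$ outside $K_t$, and $r\log r\le2(r\log r-r+1)$ when $r\ge e^2$. The complement of $K_t$ thus contributes at most $Ce^{-(1+\eta/2)v}+C\Delta$. By \eqref{eq:L2} and Young's inequality,
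\[
H_{j+1}\le\tfrac12H_j+C(H_j-H_{j+1})+Ce^{-(1+\eta/2)v}.
\]
Hence $H_{j+1}\le\frac{C+1/2}{C+1}H_j+e^{-(1+\eta/2)v}$ for all $j\ge n'$. After $O(v)$ further steps we have $H_j\le e^{-(1+\eta/4)v}$, provided that $v_0$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In case (1) take $q=2p$, and in case (2) take any $q>q_*$. In both cases $q>q_*$ and $q\ge2p$. By Proposition~\ref{prop:growth}, the block in Proposition~\ref{prop:block} has length at most $Cv^{q/p-1}$.

By \eqref{eq:slow}, $H_n\le e^{-v_0}$ after finitely many steps. Apply Proposition~\ref{prop:block} successively with $v_i=(1+\eta/4)^iv_0$. Summing the lengths, we get $H_n\le e^{-v_i}$ for $n\ge Cv_i^{q/p-1}$. Thus
\[
H_n\le\exp\bigl(-C^{-1}n^{p/(q-p)}\bigr)\qquad\text{for all large }n.
\]
Taking $q$ close to $q_*$ proves (2).

In case (1) we obtain $\limsup_nH_n^{1/n}<1$. We may assume $H_0>0$. Then $H_1<H_0$, since otherwise \eqref{eq:Hn} would give $r_0=1$ and $H_0=0$. By monotonicity, $\sup_{n\ge1}(H_n/H_0)^{1/n}<1$, which proves (1).
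\end{proof}

The next section uses a local form of the same argument.

\begin{corollary}[Local relaxation]\label{cor:local}
There is $C_1$ with the following property. Let $t\ge2$ and $M\ge1$, and suppose that $G_j\le MV$ on $K_t$ for all $j\ge n$. Then $G_j\le C_1V$ on $K_t$ for all $j\ge n+C_1(t^p+M\log t)$.
\end{corollary}

\begin{proof}
For bounded $t$ this follows from Proposition~\ref{prop:growth}. Otherwise choose a geometric sequence $v_1<\dots<v_l$ of ratio $1+\eta/4$, with $v_1\in[v_0,2v_0]$ and $(1+\eta)v_l=t^p$. By \eqref{eq:slow}, $H_j\le e^{-v_1}$ for $j\ge n+C$. Apply Proposition~\ref{prop:block} successively. The $i$-th block has length at most $C(v_i+M)$, and at all later times $G_j\le Cv_i$ on $\{V\le(1+\eta)v_i\}$. Since $l\le C\log t$, the claim follows.
\end{proof}

\section{Sharpness of the threshold}\label{sec:sharp}

We take an atomic initial marginal and an initial potential with a steep affine piece. The iteration pushes this piece outwards, and it becomes steeper each time it passes an atom. Its height at $x$ comes close to $x^{q_*}$, while each step lowers it by at most $\lambda x^p$.

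\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{The example.} Since $q_*>2p$, we can choose $q'\in(2p,q_*)$ with $p/(q'-p)<\kappa$. Then choose $\beta\in(1,2)$ with
\begin{equation}\label{eq:beta}
1+q_*(\beta-1)>\beta^{q'}.
\end{equation}
Put $N=\max(1,|\cdot|)$, $x_i=\beta^i$ and
\[
\mu:=w_0\delta_0+\sum_{i\ge i_*}e^{-\lambda x_i^p}(\delta_{x_i}+\delta_{-x_i}),
\]
where $\delta_x$ denotes a Dirac mass and $w_0$ makes the total mass one. We take $i_*$ so large that $2\sum_{i\ge i_*}e^{-\lambda x_i^p}/\nu([x_i,\infty))<1$. Assumption~\ref{ass:tails} holds. So does strict convex order, because a convex $f\ge0$ with $f(0)=0$ satisfies $f(\pm x_i)\le\int f\dd\nu/\nu([x_i,\infty))$.

Let $\rho,\gamma$ be as in Section~\ref{sec:exp}. We will choose a small $\eps>0$, with $\rho(1+\eps)<1$ and $1+\eps<\beta(1-\eps)$, and then a large $i_0$. Set
\[
q:=q_*+1,\qquad z:=(1+\eps)x_{i_0-1},\qquad u(y):=z^q(|y|-z)_+.
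\]
The cost is $c(x,y)=u(y)+\log\int e^{-u}\dd\nu$, which is Lipschitz. Condition \eqref{eq:init} holds with $C_0=1$ and $q_0=q+1$. \emph{The constants and remainders of the preceding sections are therefore independent of $\eps$ and $i_0$.}

Here $c_0=0$. Thus $\psi_n=G_n$ is even and convex, and we take $a_n$ constant. The slope of $\ell_{n,x}$ increases with $x$ and vanishes at $x=0$. For an atom $x=x_i$, put $L_n:=\ell_{n,x}-\lambda x^p$. By \eqref{eq:lower}, \eqref{eq:iteration} and \eqref{eq:tangent},
\begin{equation}\label{eq:L}
\begin{gathered}
L_n\le\psi_{n+1}+C,\qquad|L_n(x)-\psi_n(x)+(\lambda-1)x^p|\le\omega(x),\\
L_n\le\psi_n+V-\lambda x^p+\omega(x)\quad\text{on }[0,x].
\end{gathered}
\end{equation}
In particular, for large $i$ and all $n$,
\begin{equation}\label{eq:descent}
\psi_{n+1}(x_i)\ge\psi_n(x_i)-\lambda x_i^p.
\end{equation}

We prove by induction that for each $i\ge i_0$ there is a time $n_i$ such that
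\begin{equation}\label{eq:induction}
\psi_n\le C_1V\ \text{ on }K_{(1+\eps)x_{i-1}}\text{ for all }n\ge n_i,\qquad W_i:=\psi_{n_i}(x_i)\ge x_i^{q'}.
\end{equation}

\emph{The initial scale.} Since $u=0$ on $K_z$, Proposition~\ref{prop:growth} gives $\psi_n\le Cz^{q-p}V$ on $K_z$. By Corollary~\ref{cor:local}, the first part of \eqref{eq:induction} holds with $n_{i_0}\le Cz^{q-p}\log z$. By \eqref{eq:descent},
\[
W_{i_0}\ge\Bigl(\frac\beta{1+\eps}-1\Bigr)z^{q+1}-Cz^q\log z\ge x_{i_0}^{q'}
\]
when $i_0$ is large.

\emph{The other atoms.} Assume \eqref{eq:induction}, write $x=x_i$ and $W=W_i$, and let $n\ge n_i$. The symbols $O$ and $o$ refer to $i\to\infty$ with $\eps$ fixed, uniformly in $n$ and $i_0$. Note that $x^{2p}=o(W)$.

If $0<x'<x$ is an atom, then $\ell_{n,x'}$ is increasing. It is at least $-C$ at $x_{i-1}$ by \eqref{eq:lower}, and at most $O(x^p)$ at $(1+\eps)x_{i-1}$ by \eqref{eq:tangent}. So it is at most $O(x^p)$ on $[0,2x]$. For atoms $x'\le0$ the function $\ell_{n,x'}$ is nonincreasing, and $\int e^{\ell_{n,x'}(0)}\mu(\mathrm dx')=e^{a_n}\le C$. Hence there is $S=O(x^p)$, with $S\ge0$, such that
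\[
\int_{\{x'<x\}}e^{\ell_{n,x'}}\mu(\mathrm dx')\le e^S\qquad\text{on }[0,2x].
\]
For the atoms $x'>x$, \eqref{eq:tangent} and \eqref{eq:L} give, when $i$ is large,
\[
\int_{\{x'>x\}}e^{\ell_{n,x'}(x)}\mu(\mathrm dx')\le e^{\psi_n(x)+x^p}\sum_{j>i}e^{-\lambda x_j^p+\omega(x_j)}\le e^{L_n(x)}.
\]
Their slopes exceed that of $L_n$, so their contribution is at most $e^{L_n}$ on all of $[0,x]$. Alternatively, we can bound the contribution of all atoms $x'\ge x$ by \eqref{eq:outer} with $t=(1+\eps)x$. These two estimates yield
\begin{align}
\psi_{n+1}&\le\max\{S,L_n\}+C&&\text{on }[0,x],\label{eq:A}\\
\psi_{n+1}&\le\max\{S+C,\ \psi_n-\gamma x^p/2\}&&\text{on }[0,(1+\eps)x].\label{eq:B}
\end{align}

\emph{Amplification.} Let $n'$ be the first $n\ge n_i$ with $L_n((1-\eps)x)\le S$. For $n_i\le n<n'$, \eqref{eq:L} and \eqref{eq:A} give $|\psi_{n+1}-L_n|\le C$ on $[(1-\eps)x,x]$. By \eqref{eq:L}, the affine function $m:=L_{n+1}-L_n$ then satisfies
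\[
m(x)=-(\lambda-1)x^p+o(x^p),\qquad m(y)\le y^p-\lambda x^p+o(x^p)\quad\text{on }[(1-\eps)x,x].
\]
Since $L_n(x)>0$ for $n_i\le n<n'$, the first relation shows that $n'-n_i=O(W/x^p)$. Comparing $m(x)$ with $m((1-s)x)$ for arbitrarily small fixed $s>0$, we see that the slope of $m$ is at least $(p-o(1))x^{p-1}$. At the point
\[
y_*:=x/\rho_*=x+(\lambda-1)x/p
\]
we therefore have $m(y_*)\ge-o(x^p)$. Moreover, $L_{n_i}(x)=W-O(x^p)$ and $L_{n_i}(x/\beta)\le O(x^p)$. Summing over $n$ and extrapolating $L_{n_i}$, we get
\[
L_{n'}(y_*)\ge L_{n_i}(y_*)-o(W)\ge\Bigl(\frac{1/\rho_*-1/\beta}{1-1/\beta}-o(1)\Bigr)W.
\]
The slope of $L_{n'}$ is at least $(L_{n'}(y_*)-S)/(y_*-(1-\eps)x)$, and $L_{n'}(x)\ge-O(x^p)$. Thus
\begin{equation}\label{eq:gain}
W':=\psi_{n'+1}(\beta x)\ge L_{n'}(\beta x)-C\ge\Bigl(\frac{\beta-\rho_*}{1-\rho_*+\eps\rho_*}-o(1)\Bigr)W.
\end{equation}
As $\eps\to0$, the fraction tends to $1+q_*(\beta-1)$.

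\emph{Passing the atom.} By \eqref{eq:A}, $\psi_{n'+1}((1-\eps)x)\le S+C$. Convexity gives
\[
\psi_{n'+1}((1+\eps)x)\le S+C+\frac{2\eps W'}{\beta-1}.
\]
By \eqref{eq:B}, after at most $1+4\eps W'/((\beta-1)\gamma x^p)$ further steps we have $\psi_n((1+\eps)x)\le S+C$, and this persists. Together with \eqref{eq:induction}, it gives $\psi_n\le MV$ on $K_{(1+\eps)x}$ with $M=O(1)$. By Corollary~\ref{cor:local}, after $O(x^p)$ more steps the first part of \eqref{eq:induction} holds for $i+1$. Call this time $n_{i+1}$. Applying \eqref{eq:descent} at $x_{i+1}$, we find
\[
W_{i+1}\ge\Bigl(1-\frac{4\lambda\beta^p\eps}{(\beta-1)\gamma}\Bigr)W'-O(x^{2p}).
\]
By \eqref{eq:beta} and \eqref{eq:gain}, we can fix $\eps$, and then $i_0$, so that $W_{i+1}\ge\beta^{q'}W_i$ for all $i\ge i_0$. This completes the induction.

\emph{The entropy.} Let $x=x_i$ and $n=n_i+\lfloor x^{q'-p}/(2\lambda)\rfloor$. By \eqref{eq:descent} and \eqref{eq:induction}, $\psi_n\ge x^{q'}/2$ on $[x,\infty)$. For large $i$, \eqref{eq:B} then shows that $r_n=e^{\psi_{n+1}-\psi_n+a_n}\le1/4$ on $[x,x+1]$. By \eqref{eq:Hn},
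\[
H_n\ge H(\nu\mid\nu_n)\ge\int(1-\sqrt{r_n})^2\dd\nu\ge\tfrac14\nu([x,x+1])\ge e^{-2x^p}.
\]
By monotonicity, $H_n\ge e^{-2x_i^p}$ for every $n\le x_i^{q'-p}/(2\lambda)$. Since $x_{i+1}=\beta x_i$, we conclude that $H_n\ge\exp(-Cn^{p/(q'-p)})\ge\exp(-n^\kappa)$ for all large $n$.
\end{proof}

\appendix
\section{Auxiliary proofs}

The following quantitative form of strict convex order was used in Proposition~\ref{prop:integral}.

\begin{lemma}[Uniform gap]\label{lem:gap}
There is $\vartheta<1$ such that $\int G\dd\mu\le\vartheta\int G\dd\nu$ for every normalized pair $(\psi,G)$.
\end{lemma}

\begin{proof}
By \eqref{eq:local} and homogeneity, it suffices to consider $\int G\dd\nu=1$. Let $(f_j)$ be a maximizing sequence for $\int G\dd\mu$ among such functions. By \eqref{eq:local} and \eqref{eq:tau}, it is locally bounded on $\intY$ and dominated by a $\mu$-integrable function. A subsequence therefore converges to a convex $f$, locally uniformly on $\intY$ and in $L^1(\mu)$.

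Extend $f$ to $\R^d$ as the supremum of its tangent affine functions at points of differentiability. At such a point, subgradients of $f_j$ converge to $\nabla f$. Hence $f\le\liminf_jf_j$ on $\R^d$, and Fatou's lemma gives $\int f\dd\nu\le1$. If $f$ is affine on $\intY$, it vanishes there, because $f\ge0=f(0)$. Otherwise Assumption~\ref{ass:cost}(2) applies. In both cases $\int f\dd\mu<1$.
\end{proof}

\begin{remark}[The compact setting]\label{rem:compact}
Let $\Y$ be compact and convex, let $\X$ lie in its relative interior, and let $c$ be bounded and measurable. We work in the affine hull of $\Y$ and take $c_0=c$, $u=0$, $N=1$ on $\Y$ and $N=\infty$ elsewhere. We choose $\delta$ so that $\tau=1$ on $\X$. Every $\lambda$ is then admissible.

It is enough to assume strict convex order for continuous functions, as in \cite{KRW}. Indeed, any $f$ in Assumption~\ref{ass:cost}(2) can be replaced by the supremum of its supporting affine functions at the points of a large compact subset of $\intY$.

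Condition \eqref{eq:ball} can be dropped. By compactness, the balls of any fixed radius centered in $\Y$ have $\nu$-mass bounded below. So \eqref{eq:local} holds with some finite constants depending on $t$. When $\tau=1$, Lemma~\ref{lem:gap} and Proposition~\ref{prop:integral} need nothing more. By \eqref{eq:lower} and \eqref{eq:local}, $\|\ell_{n,x}\|\le C$ on $\X$. Hence $\psi_n$ and $\log k_n$ are uniformly bounded, and the growth and density bounds of Section~\ref{sec:uniform} are immediate. Theorem~\ref{thm:stab} uses only the level $t=T$, hence a single radius, and Section~\ref{sec:exp} makes no further use of \eqref{eq:ball}. Theorem~\ref{thm:main}(1) therefore holds in this setting.
\end{remark}

\end{document}
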